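# On Privately Estimating a Single Parameter without a Trusted Curator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trusted curator can release one coefficient of a generalized linear model with error at the scale of its local modulus of continuity. We ask how much of this accuracy survives when the sample is split between two curators, or is visible only through noisy averages. For well-conditioned logistic regression on $[-1,1]^d$ under $\mu$-Gaussian differential privacy, the optimal error in both settings is the curator's multiplied by $1+d^{3/2}/(n\mu)$, up to logarithms, for all $n\mu\ge d\,\mathrm{polylog}\,n$. The threshold $n\mu\approx d^{3/2}$ persists on every $\ell_p$-ball with $p>2$ and disappears at $p=2$. The optimal procedure runs private gradient descent in $\mathbb C^d$, where the mean value property removes the bias that privacy noise creates. The lower bounds allow unlimited interaction and computation.

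## 1 Introduction

Many regressions are run for the sake of one coefficient. Asi, Duchi, and Talwar [2] show how to release such a coefficient privately, with noise no larger than its own stability requires. Their mechanism computes the exact minimizer and the exact Hessian, so someone must hold the whole sample. Often nobody does: two hospitals may be unwilling to pool their records, or an analyst may see only noisy averages of gradients. We ask what the absence of a curator costs.

Let $P_n$ be the empirical distribution of records $(x_i,y_i)$, let $u$ be a unit vector, and write
$$
L(\theta)=P_n h(x^T\theta,y),\qquad \theta(P_n)=\operatorname*{argmin}_\theta L(\theta),\qquad H=\nabla^2L(\theta(P_n)),\qquad b=H^{-1}u .
$$
The target is $u^T\theta(P_n)$. Covariates lie in $\mathcal X_p=\{x\in\mathbb R^d:\|x\|_p\le d^{1/p}\}$, where $2\le p\le\infty$. With $1/p+1/q=1$, set $\|v\|_*=\sup_{x\in\mathcal X_p}|x^Tv|=d^{1/p}\|v\|_q$. For logistic and robust regression, the directional sensitivity of [2] is
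$$
\Delta(P_n,u)=\frac{2\|b\|_*}{n}.
$$

On well-conditioned samples, the $(\varepsilon,\delta)$-private mechanism of [2] has error of order $\Delta(P_n,u)/\varepsilon$ once $n\varepsilon\gtrsim d^{3/2-1/p}$, ignoring factors of $\log(1/\delta)$. Its authors ask whether this dimension dependence is fundamental. For one curator with unlimited computation it is not, by a routine use of the inverse sensitivity mechanism [1] (Observation 1 below). We show that without the curator, $d^{3/2}$ is the exact threshold for every $p>2$.

Later work on single parameters, such as that of Brown, Linder, Majid, and Singhal [6], also assumes one curator. Noisy gradient descent needs none. Its standard guarantees [3, 4, 8] concern the whole vector, however, and give $\ell_2$ error $\widetilde O(d/(n\varepsilon))$ here, which can exceed $\Delta/\varepsilon$ by a factor of $d$. Zhang, Nakada, and Zhang [17] use one-step corrections for private federated inference in linear models. On the negative side, McGregor et al. [12] show that two parties cannot privately estimate the inner product of $d$-bit strings to error $o(\sqrt d)$. Their result is the starting point for our lower bounds. We know of no earlier bounds that compare these restricted models with the local modulus of a coefficient.

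Our debiasing device comes from the measurement error literature, where Stefanski [15] and Novick and Stefanski [13] cancel real Gaussian noise by adding imaginary noise. Dufraiche et al. [11] use a related deconvolution for locally privatized examples, and complex Gaussian noise has been used to privatize complex-valued networks [14]. What is new here is to apply the cancellation to the entire trajectory of a private optimizer for a real problem.

### 1.1 Heuristic development and main results

This subsection only motivates the results. Noisy gradient descent with privacy level $\mu$ returns roughly $\theta(P_n)+\nu\xi$, where $\xi$ is Gaussian and $\nu\approx\sqrt d/(n\mu)$. The one-step functional
$$
F(\theta)=u^T\theta-b^T\nabla L(\theta)
$$
equals the target at $\theta(P_n)$, has zero gradient there, and is an average of sensitivity $\Delta(P_n,u)$. Evaluating it at the noisy point leaves a quadratic error $\nu^2\xi^TA\xi$. When $\|A\|_{\rm op}\approx1$, this error has mean up to $d\nu^2$ and standard deviation up to $\sqrt d\,\nu^2=D/(n\mu)$, where
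$$
D:=\frac{d^{3/2}}{n\mu}.
$$

The mean can be removed. If $\xi$ is circularly symmetric in $\mathbb C^d$, then $\xi^TA\xi$ has mean zero, as does every higher term of a holomorphic expansion. The fluctuation cannot be removed, because it can encode an inner product between the data of two sites. A second cost arises because $b$ must itself be learned from noisy averages.

Let $\mathfrak R_p$ denote the best achievable worst-case ratio of root mean squared error to $\Delta(P_n,u)/\mu$, defined formally in Section 2. For logistic regression with $n\mu\ge d\,\mathrm{polylog}\,n$, we obtain the following, up to logarithmic factors.

| Covariates | One curator | Noisy averages | Two curators |
|---|---|---|---|
| $p=2$ | $1$ | $1$ | $1$ |
| $2<p<\infty$ | $1$ | $1+D^{\frac{p-2}{2p-2}}+d^{-1/p}D$ | threshold at $D\approx1$ |
| $p=\infty$ | $1$ | $1+D$ | $1+D$ |

The central entry is always an upper bound. We prove that it is sharp for all $D$ when $p\ge9$, and for every $p>2$ when $D$ is at most a small power of $d$.

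## 2 Preliminaries: loss classes and private protocols

### 2.1 Losses and samples of interest

We assume that $h(\cdot,y)$ is convex on $\mathbb R$ and holomorphic near the strip $|\mathrm{Im}\,s|\le1$, with
$$
|h'|,\ |h''|,\ |h'''|\le1\quad\text{on the strip.}\tag{1}
$$
Both running examples of [2] qualify: the logistic loss $\log(1+e^{-ys})$ and the robust loss $\log(1+e^{s-y})+\log(1+e^{y-s})$. To check this, use $|1+e^{\pm s}|\ge1$, $|\tanh(s/2)|\le1$, and $|\cosh(s/2)|\ge\cos\frac12$.

Fix a constant $K\ge1$ and let $\eta=1/K$. The noiseless gradient iterates are $\bar\theta_0=0$ and $\bar\theta_{t+1}=\bar\theta_t-\eta\nabla L(\bar\theta_t)$.

**Definition 1.** A sample is *regular* if $P_nxx^T\preceq KI$, and $\nabla^2L\succeq I/K$ on every segment $[\bar\theta_t,\bar\theta_{t+1}]$.

For the second condition, it suffices that $\nabla^2L\succeq I/K$ on the ball of radius $\|\theta(P_n)\|_2$ about $\theta(P_n)$. This is the kind of local strong convexity customary for noisy gradient descent [3]. On a regular sample $\|\nabla L(0)\|_2\le\sqrt K$, and each step shrinks the gradient by a factor $1-K^{-2}$. Hence
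$$
\|\bar\theta_t-\theta(P_n)\|_2\le K^{3/2}(1-K^{-2})^t.\tag{2}
$$
We also use $\|x\|_2\le\sqrt d$ on $\mathcal X_p$ and $d^{1/p}\|v\|_2\le\|v\|_*\le\sqrt d\,\|v\|_2$. In particular, $1/K\le\|b\|_*\le K\sqrt d$.

### 2.2 Protocols and privacy building blocks

A mechanism is $\mu$-Gaussian differentially private ($\mu$-GDP) if its outputs on samples differing in one record are no easier to distinguish than $N(0,1)$ and $N(\mu,1)$ [9]. Under composition the squared parameters add. Changing $k$ records changes the output law by at most $k\mu$ in total variation and $(k\mu)^2/2$ in KL divergence. We take $\mu\le1$ and consider two models.

**Noisy averages.** Budgets $\mu_t$ with $\sum_t\mu_t^2\le\mu^2$ are fixed in advance. In round $t$, an analyst uses the earlier answers to choose any vector-valued function $f_t$ of a record and a bound $R_t\ge\sup\|f_t\|_2$. The analyst then receives
$$
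P_nf_t+N\big(0,(2R_t/n\mu_t)^2I\big).
$$
This covers noisy gradient descent, noisy Newton methods, and sufficient statistics perturbation.

**Two curators.** Each curator holds half of the records. They post any finite number of messages, each an arbitrary randomized function of the sender's records and the earlier messages. The transcript $\Pi$ includes the output and must be $\mu$-GDP. Its likelihood factors over the curators, so independent inputs remain independent given $\Pi$.

Two curators can simulate a noisy-average protocol at privacy level $\sqrt2\mu$, each supplying half of the noise variance. For either model, and for a single curator, define
$$
\mathfrak R_p=\sup_{\|u\|_2=1}\ \inf_M\ \sup_{P_n\text{ regular}}\ \frac{\big(\mathbb E\,|M-u^T\theta(P_n)|^2\big)^{1/2}}{\Delta(P_n,u)/\mu},
$$
where $M$ ranges over the protocols of the model. We distinguish the three cases by the superscripts avg, two, and one. The notation $\widetilde O$ hides powers of $\log n$ and constants depending on $K$.

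## 3 Parameter release from noisy averages

### 3.1 Gradient descent in the complex domain

Let $\dot h(s,y)=h'(s,y)$ when $|\mathrm{Im}\,s|\le1$, and let it be zero otherwise. Take $T=C_K\log n$ iterations, with $C_K$ large. Transposes do not conjugate.

> **Algorithm 1: Complex noisy descent**
>
> **Require:** a budget $\mu_0\le1$.
>
> i. Set $\nu=2\sqrt{dT}/(n\mu_0)$ and $\theta_0=0\in\mathbb C^d$.
>
> ii. For $t<T$, set
> $$\theta_{t+1}=\theta_t-\eta\big(P_n[\dot h(x^T\theta_t,y)\,x]+\nu\xi_t\big),$$
> where the real and imaginary parts of $\xi_t$ are independent $N(0,I_d)$ vectors.
>
> iii. Return $\theta_T$.

Each step is an ordinary noisy average in $\mathbb R^{2d}$ with budget $\mu_0/\sqrt T$. For a large numerical constant $C$, define the convex tubes
$$
\mathcal T_t=\Big\{\theta\in\mathbb C^d:\max_i|x_i^T(\theta-\bar\theta_t)|\le\rho\Big\},\qquad\rho=C\nu\sqrt{d\log n}.
$$

**Proposition 1.** *Let $P_n$ be regular and $\rho\le1/(4K^2)$. Let $F$ be a fixed function, holomorphic near $\mathcal T_T$, with $\|\nabla F\|_2\le\Lambda$ on $\mathcal T_T$. With probability at least $1-n^{-10}$, we have $\theta_T\in\mathcal T_T$ and*
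$$
|F(\theta_T)-F(\theta(P_n))|\le C\Lambda\nu\sqrt{\log n}.
$$

See Section 4.1 for the proof. In particular, once $n\mu_0\ge d\,\mathrm{polylog}\,n$, every coordinate has error $\widetilde O(\sqrt d/(n\mu_0))$. This is smaller by a factor $\sqrt d$ than what the $\ell_2$ guarantee for real noisy descent implies.

### 3.2 Releasing the linear functional

Let $S_\lambda$ denote coordinatewise soft thresholding at level $\lambda$.

> **Algorithm 2: One-step release**
>
> **Require:** a budget $\mu$ and a bound $B$. Set $\mu_0=\mu/\log n$ and $\mu_1^2=\mu^2-3\mu_0^2$.
>
> i. Run Algorithm 1, and let $\widetilde\theta$ be the real part of its output.
>
> ii. Set $b_0=0$ and $\lambda=5\eta B\nu\sqrt{\log n}$. For $t<T$, set
> $$b_{t+1}=\mathrm{Proj}\;S_\lambda\Big(b_t-\eta\big(P_n[h''(x^T\widetilde\theta,y)(x^Tb_t)x]+B\nu Z_t-u\big)\Big),$$
> where $Z_t\sim N(0,I_d)$ and $\mathrm{Proj}$ is Euclidean projection onto $\{\|v\|_*\le B\}$. Let $\widehat b=b_T$.
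>
> iii. Run Algorithm 1 afresh to obtain $\widehat\theta$.
>
> iv. With $Z\sim N(0,1)$, return
> $$M_B=\mathrm{Re}\Big(u^T\widehat\theta-P_n[(x^T\widehat b)\,\dot h(x^T\widehat\theta,y)]\Big)+\frac{2\|\widehat b\|_*}{n\mu_1}Z .$$

Steps i–iii each spend $\mu_0$, and step iv spends $\mu_1$. The algorithm is therefore a $\mu$-GDP noisy-average protocol on all samples, regular or not. Selecting $B$ from a grid gives our upper bound.

**Theorem 1.** *Assume (1) and $n\mu\ge C_Kd\log^Cn$. For every $2\le p\le\infty$,*
$$
\mathfrak R_p^{\rm avg},\ \mathfrak R_p^{\rm two}\ \le\ \widetilde O\Big(1+D^{1-q/2}+d^{-1/p}D\Big),\qquad\text{where } 1-\frac q2=\frac{p-2}{2p-2}.
$$
*The protocol uses $O_K(\log^2n)$ averages, each computable in $O(nd)$ operations.*

Above the threshold, not even a constant factor is lost.

**Corollary 1.** *Assume (1). There is a $\mu$-GDP noisy-average protocol $M$ such that, along any sequence of regular samples with $n\to\infty$ and $n\mu\ge d^{3/2}\log^Cn$,*
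$$
\frac{M-u^T\theta(P_n)}{\Delta(P_n,u)/\mu}\ \xrightarrow{\ d\ }\ N(0,1).
$$

Section 4.2 proves both statements.

### 3.3 Lower bounds

**Theorem 2.** *There are numerical constants $K_0,C,c>0$ for which the following holds for the logistic loss. Let $K\ge K_0$, $\mu\le1/800$, and $n\mu\ge Cd$, and let $d-1$ be a power of two.*

*(i) For $2\le p\le\infty$, both $\mathfrak R_p^{\rm avg}$ and $\mathfrak R_p^{\rm two}$ are at least $c\,(1+d^{-1/p}D)$.*

*(ii) Let $2<p<\infty$ and $\sigma_p=\min\{\frac15,\frac12-\frac1p\}$. If $1\le D\le d^{\sigma_p}$, then for a constant $c_p>0$,*
$$
\mathfrak R_p^{\rm avg}\ge c_p\,D^{\frac{p-2}{2p-2}}\qquad\text{and}\qquad\mathfrak R_p^{\rm two}\ge c_p\,D^{\frac{p-2}{3p-2}}.
$$

See Section 5 for the proof. Part (i) uses privacy only through total variation. It therefore also holds for $(\varepsilon,\delta)$-private two-curator protocols with $\delta\le\varepsilon$, with $\varepsilon$ in place of $\mu$.

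### 3.4 Dimension dependence and commentary

The following benchmark, verified in Appendix A, shows that the growth in Theorem 2 is due to the missing curator.

**Observation 1.** *Assume (1) and $n\mu\ge C_Kd\log n$. Then $\mathfrak R_p^{\rm one}\le C_K\log n$.*

On the hypercube, Theorems 1 and 2 match in both models, so two curators with unlimited resources gain only logarithmic factors over Algorithm 2.

For finite $p$, the term $d^{-1/p}D$ dominates $D^{1-q/2}$ when $D\ge d^{2(p-1)/p^2}$. If $p\ge9$, this exponent is less than $\sigma_p=1/5$. The two parts of Theorem 2 then cover every $D$ for noisy averages.

For $2<p<\infty$, the curator's mechanism of [2] already attains the local modulus at $n\varepsilon\approx d^{3/2-1/p}$. Theorem 2(ii) shows that gradient perturbation still loses a polynomial factor at polynomially larger sample sizes. This gives a precise form to the suggestion in [2] that gradient methods fail to adapt to local stability. Corollary 1 shows that the failure ends at $d^{3/2}$.

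## 4 Stability guarantees for complex descent

### 4.1 Proof of Proposition 1

The iterates are holomorphic in the noise only while they stay in the strip. We therefore need a concentration inequality that survives restriction to a good event.

**Lemma 1.** *Let $\xi$ be a complex vector whose real and imaginary parts are independent standard Gaussian vectors. Let $\Omega$ be invariant under $\xi\mapsto\zeta\xi$ for $|\zeta|=1$, with $\mathbb P(\Omega)\ge\frac12$. Let $f:\Omega\to\mathbb C$ be $\Lambda$-Lipschitz and have mean zero on every circle $\{\zeta\xi:|\zeta|=1\}\subset\Omega$. Then for $r\geq 0$,*
$$
\mathbb P\big(\xi\in\Omega,\ |f(\xi)|>\sqrt2\,\Lambda(2+r)\big)\le4e^{-r^2/2}.
$$

*Proof.* Rotation invariance gives $\mathbb E[f1_\Omega]=0$. Extend $\mathrm{Re}\,f$ to a $\Lambda$-Lipschitz function $g$ on the whole space. By the Gaussian Poincaré inequality,
$$
|\mathbb Eg|\,\mathbb P(\Omega)=\big|\mathbb E[(g-\mathbb Eg)1_\Omega]\big|\le\Lambda .
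$$
Thus $|\mathbb Eg|\le2\Lambda$. Apply Gaussian concentration to $g$, and repeat for $\mathrm{Im}\,f$. ∎

**Contraction in the tubes.** For complex numbers $e_i$, we have $\|\frac1n\sum_ie_ix_ix_i^T\|_{\rm op}\le K\max_i|e_i|$. So (1) gives, for $\theta\in\mathcal T_t$,
$$
\|\nabla^2L(\theta)-\nabla^2L(\bar\theta_t)\|_{\rm op}\le K\rho,\qquad\|I-\eta\nabla^2L(\theta)\|_{\rm op}\le1-K^{-2}+\rho\le1-\frac1{2K^2}.\tag{3}
$$
Since $\mathcal T_t$ is convex, the gradient step contracts on it at this rate.

**The good events.** View $\theta_t$ as a function of $\xi=(\xi_0,\dots,\xi_{T-1})$, and define
$$
\Omega_t=\big\{\xi:\ \|\xi\|_2\le n,\ \ \theta_s(\zeta\xi)\in\mathcal T_s\text{ for all }s\le t\text{ and }|\zeta|\le1\big\}.
$$
These sets are closed and rotation invariant. They have two further properties.

(a) For $\xi\in\Omega_t$, the map $\zeta\mapsto\theta_{t+1}(\zeta\xi)$ is holomorphic in the unit disc and continuous on its closure. This follows by induction, because all earlier iterates have $|\mathrm{Im}\,x_i^T\theta_s|\le\rho<1$. Its value at zero, and hence its mean on the unit circle, is $\bar\theta_{t+1}$.

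(b) For $\xi,\xi'\in\Omega_t$, contraction and Cauchy–Schwarz give
$$
\|\theta_{t+1}(\xi)-\theta_{t+1}(\xi')\|_2\le\eta\nu\sum_{s\le t}\Big(1-\frac1{2K^2}\Big)^{t-s}\|\xi_s-\xi_s'\|_2\le\sqrt2\,\nu\,\|\xi-\xi'\|_2 .
$$

**Induction.** The hypothesis on $\rho$ forces $n$ to be large and $2dT\le n^2/4$. Hence $\mathbb P(\Omega_0^c)\le e^{-n^2/8}$.

Suppose $\mathbb P(\Omega_t)\ge\frac12$. By (a) and (b), Lemma 1 applies to $f_i=x_i^T(\theta_{t+1}-\bar\theta_{t+1})$ with Lipschitz constant $\sqrt{2d}\,\nu$. Take $r=6\sqrt{\log n}$, and take a union bound over $i\le n$ and over the $n^2$-th roots of unity $\zeta$. Outside an event of probability $4n^{-15}$, all these values satisfy $|f_i(\zeta\xi)|\le\rho/2$.

Since $\|\xi\|_2\le n$, property (b) gives $|f_i(\zeta\xi)|\le\rho$ on the whole circle. The maximum principle extends this bound to the disc. Therefore $\mathbb P(\Omega_t\setminus\Omega_{t+1})\le4n^{-15}$, and $\mathbb P(\Omega_T)\ge1-n^{-11}$.

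**Conclusion.** Apply Lemma 1 once more, on $\Omega_T$, to the $\sqrt2\Lambda\nu$-Lipschitz function $F(\theta_T)-F(\bar\theta_T)$. By (2), $\|\bar\theta_T-\theta(P_n)\|_2\le n^{-5}\le\nu$. Thus $\theta(P_n)\in\mathcal T_T$ and $|F(\bar\theta_T)-F(\theta(P_n))|\le\Lambda\nu$, which completes the proof. ∎

### 4.2 Proofs of Theorem 1 and Corollary 1

Write $Q=\min\{D,D^{1-q/2}\}+d^{-1/p}D$.

**Lemma 2.** *Under the conditions of Theorem 1, let $P_n$ be regular and $\|b\|_*\le B$. With probability at least $1-n^{-9}$,*
$$
\|\widehat b-b\|_2\le\widetilde O\Big(\frac{BQ}{\sqrt d}\Big)\qquad\text{and}\qquad\Big|M_B-u^T\theta(P_n)-\frac{2\|\widehat b\|_*}{n\mu_1}Z\Big|\le\widetilde O\Big(\frac{BQ}{n\mu}\Big).
$$

*Proof.* We have $\nu=\widetilde O(\sqrt d/(n\mu))$, $\rho=\widetilde O(D/\sqrt d)$, and $\lambda=\widetilde O(BD/d)$. The sample size assumption ensures $\rho\le1/(4K^2)$.

By Proposition 1 and a Gaussian tail bound, we may assume that $\widetilde\theta\in\mathcal T_T$ and that $e_t=-\eta B\nu Z_t$ satisfies $\|e_t\|_\infty\le\lambda$ for all $t$. With $\widetilde H=\nabla^2L(\widetilde\theta)$, the argument of $S_\lambda$ in step ii equals $b+e_t+r_t$, where
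$$
r_t=(I-\eta\widetilde H)(b_t-b)-\eta(\widetilde H-H)b .
$$
Projection and soft thresholding are nonexpansive, and the projection fixes $b$. We also have the standard thresholding bound $|S_\lambda(v+e)-v|\le\min\{|v|,2\lambda\}$ for scalars with $|e|\le\lambda$ (cf. [10]). Using (3),
$$
\|b_{t+1}-b\|_2\le\Big(1-\frac1{2K^2}\Big)\|b_t-b\|_2+2\rho\|b\|_2+\min\Big\{2\lambda\sqrt d,\ \|b\|_q^{q/2}(2\lambda)^{1-q/2}\Big\}.
$$
Iterate, and substitute $\|b\|_2\le\|b\|_q\le Bd^{-1/p}$ and $q/p=q-1$. This gives the first claim.

Now condition on $\widehat b$ and set $F(\theta)=u^T\theta-\widehat b^T\nabla L(\theta)$. Then $F(\theta(P_n))=u^T\theta(P_n)$, and on $\mathcal T_T$,
$$
\|\nabla F(\theta)\|_2=\big\|H(b-\widehat b)+(H-\nabla^2L(\theta))\widehat b\big\|_2\le K\|b-\widehat b\|_2+2K\rho Bd^{-1/p}=\widetilde O\Big(\frac{BQ}{\sqrt d}\Big).
$$
Proposition 1, applied to the fresh run in step iii, gives the second claim. ∎

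**Proof of Theorem 1.** We select $B$ by Lepski's method. Run Algorithm 2 for the $J=O_K(\log n)$ values $B=2^j/K\le2K\sqrt d$ with $j\ge0$, each with budget $\mu/\sqrt J$.

By Lemma 2, there is a known $w=\widetilde O((1+Q)/(n\mu))$ with the following property. With probability $1-n^{-8}$, the interval $I_B=[M_B-Bw,M_B+Bw]$ contains the target for every grid value $B\ge\|b\|_*$.

Find the least $B$ for which $\bigcap_{B'\ge B}I_{B'}$ is nonempty. Return a point of this intersection, truncated to $[-K^{3/2},K^{3/2}]$, which contains the target by (2). On the good event the error is at most $4\|b\|_*w=\widetilde O(1+Q)\,\Delta/\mu$. The bad event adds $O_K(n^{-4})$ to the root mean squared error. For two curators, simulate this protocol with budget $\mu/\sqrt2$. ∎

**Proof of Corollary 1.** Here $Q\le2D$ is smaller than any fixed negative power of $\log n$ that we require. Steps i–ii, run with budget $\mu/\log n$, therefore give $\|\widehat b-b\|_*\le\sqrt d\,\|\widehat b-b\|_2\le B/8$.

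Start from $B=K\sqrt d$, and repeatedly replace $B$ by $\|\widehat b\|_*+B/8$. The new value lies between $\|b\|_*$ and $\|b\|_*+B/4$. After $O_K(\log n)$ rounds, which spend $o(\mu^2)$ in squared budget, we have $\|b\|_*\le B\le2\|b\|_*$.

Run Algorithm 2 with the remaining budget. Then $\mu_1/\mu\to1$ and $\|\widehat b\|_*/\|b\|_*\to1$, and the remainder in Lemma 2 is $o(\Delta/\mu)$. ∎

## 5 Lower bounds via hidden inner products

We take $u=e_1$ and build samples whose first coefficient is nearly a bilinear form in the two curators' secrets. The main difficulty is to keep $\Delta(P_n,e_1)$ small while doing so.

### 5.1 Hidden vectors

Say that $\Pi$ *hides* a random vector $\alpha\in\mathbb R^m$ at level $v$ if $\mathbb E\|\alpha\|_2^2\le8mv$ and there are $\sigma$-fields $\mathcal F_j\supseteq\sigma(\Pi,\alpha_1,\dots,\alpha_{j-1})$ with
$$
\frac1m\sum_{j=1}^m\mathbb P\big(\mathrm{Var}(\alpha_j\mid\mathcal F_j)<v\big)\le\frac1{200}.
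$$
The next lemma is a second-moment form of the inner product bound of [12] that also covers sparse vectors.

**Lemma 3.** *Let $\alpha$ and $\beta$ be independent given $\Pi$, and hidden at levels $v$ and $v'$. For every orthogonal matrix $U$, we have $\mathbb E\,\mathrm{Var}(\alpha^TU\beta\mid\Pi)\ge c\,mvv'$.*

*Proof.* Let $\Sigma=\mathrm{Cov}(\alpha\mid\Pi)$, and let $J$ be the set of $j$ with $\mathbb P(\mathrm{Var}(\alpha_j\mid\mathcal F_j)<v\mid\Pi)\le\frac12$. By Markov's inequality, with probability at least $0.8$ we have $|J|\ge0.9m$ and $\mathrm{tr}\,\Sigma\le80mv$.

The determinant of $\Sigma_{JJ}$ is the product of the successive linear prediction errors. Each of these is at least $\mathbb E[\mathrm{Var}(\alpha_j\mid\mathcal F_j)\mid\Pi]\ge v/2$, so $\det(\Sigma_{JJ}/v)\ge2^{-m}$. If $m/10$ eigenvalues of $\Sigma_{JJ}/v$ were below $c_1$, this determinant would be at most $c_1^{m/10}e^{80m}$. That is impossible for a small numerical $c_1$.

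By interlacing, $\Sigma\succeq c_1vP$ for a projection $P$ of rank at least $0.8m$. With probability at least $0.6$, the analogous bound holds simultaneously for $\Sigma'=\mathrm{Cov}(\beta\mid\Pi)$ and a projection $P'$. Conditional independence then gives
$$
\mathrm{Var}(\alpha^TU\beta\mid\Pi)\ge\mathrm{tr}(\Sigma U\Sigma'U^T)\ge c_1^2vv'\,\mathrm{tr}(PUP'U^T)\ge0.6\,c_1^2\,mvv'.\qquad∎
$$

### 5.2 Common features of the hard samples

All labels are $+1$, so a record $x$ contributes $h(x^T\theta)$ with $h(s)=\log(1+e^{-s})$. Let $m=d-1$, and let $z_1,\dots,z_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix. Write $\theta=(\tau,\vartheta)$ and $\phi_j=z_j^T\vartheta$. The $\phi_j$ are free coordinates, and $\|\vartheta\|_2^2=\frac1m\sum_j\phi_j^2$. In this section hats denote values at $\theta(P_n)$, and the constants in $\lesssim$ and $\asymp$ are numerical. Set
$$
N=\Big\lfloor\frac n{50m}\Big\rfloor,\qquad k=\Big\lfloor\frac1{800\mu}\Big\rfloor,\qquad a=\frac{Nm}n\in\Big[\frac1{100},\frac1{50}\Big],\qquad\gamma=\frac kN\asymp\frac d{n\mu}=\frac D{\sqrt d}.
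$$
The assumption $n\mu\ge Cd$ makes $\gamma$ as small as we need.

Each sample has some secret records. The remaining records are fixed, padded with zero vectors to total size $n$, and divided so that each curator holds half of the sample.

We regard a noisy-average protocol as a two-curator protocol, as in Section 2.2. In either model, changing $k$ records moves the law of $\Pi$ by at most $1/400$ in total variation. Suppose $\beta\in\{\pm1\}^m$ is uniform and each $\beta_j$ affects only $k$ records. Then $\mathbb E\big|\mathbb E[\beta_j\mid\beta_{-j},\Pi]\big|\le1/400$, and so
$$
\Pi\text{ hides }\beta\text{ at level }3/4.\tag{4}
$$

Every sample below contains $N$ copies of each $(1,\pm z_j)$. These records alone give $\nabla^2L\succeq2ah''(7)I\succeq I/K_0$ on the convex box
$$
\mathcal B=\{|\tau|\le6,\ \max_j|\phi_j|\le1\}.
$$
To prove regularity, it thus suffices to check that $P_nxx^T\preceq I$ and that gradient descent stays in $\mathcal B$. For the latter we use a consequence of monotonicity:
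$$
\text{if }g\text{ is odd, }0\le g'\le1,\text{ and }|e|\le g(1),\text{ then }s\mapsto s-\eta a\,(g(s)+e)\text{ maps }[-1,1]\text{ into itself.}\tag{5}
$$

### 5.3 Proof of Theorem 2(i)

**The constant term.** Let $W=d^{1/p}$. Take $N$ copies of each of the $4m$ vectors $(\pm1,\pm z_j)$, together with $k$ copies of $(\alpha W,0)$ for a single secret sign $\alpha$. Gradient descent keeps $\vartheta=0$, and it keeps $|\tau|\le1$ by (5).

Since $kW^2/n\lesssim\gamma$, both samples are regular and $\alpha\widehat\tau\asymp kW/n$. The Hessian is diagonal, so $\Delta\asymp W/n$. The two transcripts are within $1/400$ in total variation, and the two-point method gives $\mathfrak R_p\gtrsim1$.

**The construction.** Let $\alpha,\beta\in\{\pm1\}^m$ be independent and uniform. For each $j$, include:

- $N$ copies each of $(1,z_j)$ and $(1,-z_j)$;
- $20N$ copies of $(-w,0)$, with $w\in[0,1]$ chosen below;
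- $k$ copies of $(\frac12,\alpha_jz_j)$, held by the first curator;
- $k$ copies of $(\frac12,\beta_jz_j)$, held by the second.

All records lie in $[-1,1]^d\subset\mathcal X_p$, and $P_nxx^T\preceq I$. Up to an additive constant,
$$
\frac La=20h(-w\tau)+\frac1m\sum_j\Big[h(\tau+\phi_j)+h(\tau-\phi_j)+\gamma h(\tfrac\tau2+\alpha_j\phi_j)+\gamma h(\tfrac\tau2+\beta_j\phi_j)\Big].
$$

Let $G(\tau,\phi)=h(\tau+\phi)+h(\tau-\phi)+2\gamma h(\frac\tau2+\phi)$. If $\alpha_j=\beta_j$, the bracket is $G(\tau,\alpha_j\phi_j)$. Otherwise it is even in $\phi_j$, with minimum $G(\tau,0)$ at zero. Define
$$
\varphi(\tau)=\operatorname*{argmin}_\phi G(\tau,\phi),\qquad\psi(\tau)=G(\tau,0)-G(\tau,\varphi(\tau)),\qquad\chi=\frac{\alpha^T\beta}m .
$$
Minimizing over the $\phi_j$ leaves the convex profile
$$
\Phi_\chi(\tau)=20h(-w\tau)+G(\tau,0)-\frac{1+\chi}2\,\psi(\tau).
$$

**Choosing the operating point.** Let $r(\tau)=-h'(\tau/2)/h''(\tau)>0$. The implicit function theorem gives, in $C^3([-3,3])$,
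$$
\varphi=\gamma r+O(\gamma^2),\qquad\psi(\tau)=-\gamma^2h'(\tau/2)\,r(\tau)+O(\gamma^3).
$$
We have $r(0)=2$ and $r(\pm2)>2.5$. So $\varphi$ has a local minimum $\tau_0\in(-2,2)$, at which $\varphi'(\tau_0)=0$ and $r'(\tau_0)=O(\gamma)$. It follows that
$$
\psi'(\tau_0)=-\tfrac12\gamma^2h''(\tau_0/2)\,r(\tau_0)+O(\gamma^3),\qquad\text{so}\qquad|\psi'(\tau_0)|\asymp\gamma^2 .
$$

The derivative $\Phi_0'(\tau_0)$ is negative when $w=0$. When $w=1$ it is at least $20/(1+e^2)-2-O(\gamma)>0$. Choose $w$ to make it zero. Since $\Phi_\chi''\asymp1$ and $\Phi_\chi'''=O(1)$ on $[-3,3]$,
$$
\widehat\tau=\tau_0+\frac{\psi'(\tau_0)}{2\Phi_0''(\tau_0)}\,\chi\,\big(1+O(\gamma^2)\big).\tag{6}
$$

**Regularity.** We have $\|\theta(P_n)\|_2\le3$, and gradient steps do not increase the distance to $\theta(P_n)$. Hence $|\tau|\le6$ along the path. Each $\phi_j$ is updated as in (5), with $g(\phi)=h'(\tau+\phi)-h'(\tau-\phi)$ and $|e|\le2\gamma$. The path therefore stays in $\mathcal B$.

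**Sensitivity.** The vector $b=H^{-1}e_1$ is the derivative at $s=0$ of the minimizer of $L-s\tau$. Its first coordinate is thus $b_1=1/(a\Phi_\chi''(\widehat\tau))\asymp1$. The remaining block satisfies $z_j^Tb_{-1}\in\{0,\pm b_1\varphi'(\widehat\tau)\}$.

Because $\varphi'(\tau_0)=0$, equation (6) gives $|\varphi'(\widehat\tau)|\lesssim|\chi|$. Hence $\|b\|_q\le\|b\|_1\lesssim1+\sqrt m\,|\chi|$. As $\mathbb E\chi^2=1/m$, we obtain $(\mathbb E\Delta^2)^{1/2}\lesssim d^{1/p}/n$.

**Conclusion.** By (4) and Lemma 3, every function of $\Pi$ estimates $\chi$ with root mean squared error $\gtrsim m^{-1/2}$. The remainder in (6) has $L^2$ norm $O(\gamma^4m^{-1/2})$. Every protocol therefore estimates $\widehat\tau$ with error $\gtrsim\gamma^2m^{-1/2}$, and
$$
\mathfrak R_p\gtrsim\frac{\gamma^2m^{-1/2}}{d^{1/p}/(n\mu)}\asymp d^{-1/p}D.\qquad∎
$$

### 5.4 Proof of Theorem 2(ii)

Here the first curator's secret is a sparse pattern in $b$. By part (i), we may assume that $D$ exceeds a large constant depending on $p$. This also makes $d$ large, and $o(1)$ refers to $d\to\infty$.

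**Parameters.** Set
$$
\ell=\begin{cases}\lfloor\sqrt m\rfloor&\text{for noisy averages},\\ \lfloor(m\gamma^{-q})^{1/(2+q)}\rfloor&\text{for two curators},\end{cases}\qquad\Gamma=\gamma\ell,\qquad\pi=\Gamma^{-q},\qquad S=\Gamma\sqrt\pi=\Gamma^{1-q/2}.
$$
In the first case $\Gamma\asymp D$. In the second, $\Gamma\asymp D^{2/(2+q)}$ and $\ell^2\le\pi m$. In both cases the claim is that $\mathfrak R_p\gtrsim S$.

Since $q>1$, the quantities $\pi$ and $\Gamma\pi=\Gamma^{1-q}$ are as small as we wish. With $W=d^{1/p}$, the condition $D\le d^{\sigma_p}$ gives
$$
\gamma\lesssim d^{-3/10},\qquad\Gamma\lesssim d^{1/5},\qquad1\le S\lesssim d^{1/10},\qquad\ell\pi\ge\frac1{\gamma\Gamma}\gtrsim d^{1/10},\qquad\pi m\gtrsim\max\{W^2,d^{3/5}\}.\tag{7}
$$

**The construction.** Let $\alpha\in\{0,1\}^m$ have independent Bernoulli$(\pi)$ entries. Given $\alpha$, draw $\omega_1,\dots,\omega_\ell\in\{\pm1\}^m$ with independent entries, where $\omega_{ij}=1$ if $\alpha_j=1$ and $\omega_{ij}$ is uniform otherwise. Let $v_i=\frac12(W,\omega_i)\in\mathcal X_p$. Independently, let $\beta\in\{\pm1\}^m$ be uniform. The sample contains:

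- $N$ copies of each of the $4m$ vectors $(\pm1,\pm z_j)$;
- $k$ copies each of $v_i$ and $-v_i$ for every $i\le\ell$, held by the first curator;
- $k$ copies of each $(0,\beta_jz_j)$, held by the second.

For noisy averages we refine the transcript. In each round, the contribution of each group $\pm v_i$ is posted separately, with a fraction $1/(2\ell)$ of the noise variance. The remaining contribution is posted with the other half. Statement (4) still holds for $\beta$, and $\alpha$ and $\beta$ remain independent given $\Pi$.

**Lemma 4.** *In both models, $\Pi$ hides $\alpha$ at level $\pi/8$.*

The first half of the proof uses the mutual information bound of Bun and Steinke [7]. The second is a direct-sum argument in the spirit of Braverman et al. [5].

*Proof.* It suffices to show that $p_j=\mathbb P(\alpha_j=1\mid\mathcal F_j)$ leaves $[\pi/4,9\pi/4]$ with probability at most $1/200$, on average over $j$.

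*Two curators.* Let $\mathcal F_j=\sigma(\Pi,\alpha_1,\dots,\alpha_{j-1})$. Only $2k\ell$ records depend on $\alpha$, so
$$
\sum_j\mathbb E\,\mathrm{kl}(p_j\,\|\,\pi)=I(\alpha;\Pi)\le2(k\mu)^2\ell^2\le\frac{2\pi m}{800^2}.
$$
Outside the interval, $\mathrm{kl}(p_j\|\pi)\ge(\sqrt{p_j}-\sqrt\pi)^2\ge\pi/4$. Markov's inequality finishes this case.

*Noisy averages.* Let $\mathcal F_j=\sigma(\Pi,\alpha_{-j})$. Changing $\omega_i$ shifts its message in round $t$ by at most $4kR_t/n$, which costs at most $4\ell k^2\mu_t^2$ in KL divergence. Thus $I(\omega_i;\Pi\mid\alpha)\le4\ell(k\mu)^2$.

Set $\delta_{ij}=1\{\alpha_j=0\}\,\mathbb E[\omega_{ij}\mid\Pi,\alpha]$. The entries of $\omega_i$ are independent given $\alpha$, so Pinsker's inequality gives
$$
\sum_{i,j}\mathbb E\delta_{ij}^2\le2\sum_{i,j}I(\omega_{ij};\Pi\mid\alpha)\le2\sum_iI(\omega_i;\Pi\mid\alpha)\le\frac{8m}{800^2}.
$$

The likelihood of the refined transcript factors over $i$, so the $\omega_i$ are independent given $(\Pi,\alpha)$. This has two consequences. First, $\mathbb E\delta_{ij}\delta_{i'j}=0$ for $i\ne i'$. Second, on $\{\alpha_j=0\}$, the likelihood ratio of $\alpha_j=1$ to $\alpha_j=0$ given $\alpha_{-j}$ equals
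$$
2^\ell\,\mathbb P(\omega_{1j}=\dots=\omega_{\ell j}=1\mid\Pi,\alpha)=\prod_i(1+\delta_{ij}).
$$

If $\alpha_j=0$, $\sum_i\delta_{ij}^2\le\frac14$, and $|\sum_i\delta_{ij}|\le\frac14$, this ratio lies in $[e^{-1/2},e^{1/4}]$, and $p_j$ lies in the required interval. By Markov's and Chebyshev's inequalities, these conditions fail with average probability at most $\pi+160/800^2\le1/200$. ∎

It remains to analyze the minimizer. Let $\bar h(s)=h(s)+h(-s)$, so that $\bar h'(s)=\tanh(s/2)$. Up to an additive constant,
$$
\frac La=L_0+\frac\gamma m\sum_{i\le\ell}\bar h(v_i^T\theta),\qquad L_0=\frac1m\sum_j\big[\bar h(\tau+\phi_j)+\bar h(\tau-\phi_j)+\gamma h(\beta_j\phi_j)\big].
$$
The minimizer $\theta^0=(0,\vartheta^0)$ of $L_0$ has $\phi_j=\phi^0\beta_j$ for a deterministic $\phi^0\asymp\gamma$. Thus $\vartheta^0=\phi^0U\beta/\sqrt m$, where $U$ is the orthogonal matrix with columns $z_j/\sqrt m$. Define
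$$
Y=\frac\ell4\,\alpha^T\vartheta^0=\frac{\ell\phi^0}{4\sqrt m}\,\alpha^TU\beta,\qquad\text{so that}\qquad\|Y\|_{L^2}\asymp S .
$$

**Lemma 5.** *There is an event $\mathcal E$, determined by the sample and of probability at least $1-d^{-10}$, on which the sample is regular and $\Delta(P_n,e_1)\lesssim W/n$. Moreover,*
$$
\Big\|\Big(\frac{2m}{\gamma W}\widehat\tau+Y\Big)1_{\mathcal E}\Big\|_{L^2}\lesssim\big(\Gamma\pi+o(1)\big)S .
$$

*Proof.* Let $V$ have rows $v_i$, let $E$ have rows $\omega_i-\alpha$, and let $s=V\theta^0$. Then $V=\frac12\mathbf 1(W,\alpha)^T+\frac12(0,E)$. Take $\mathcal E$ to be the event that
$$
\|\alpha\|_1\le2\pi m,\qquad\|E\|_{\rm op}\le C\sqrt m,\qquad\max_{i,j}|z_j^T\omega_i|\le3\pi m,\qquad\|s\|_\infty\le C\gamma\sqrt{\log d}.
$$
Its probability is as claimed, by (7), Chernoff and Hoeffding bounds, and the norm bound for matrices with independent centered bounded entries [16, Theorem 4.4.5]. On $\mathcal E$,
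$$
\|V\|_{\rm op}\lesssim\sqrt{\ell\pi m}\qquad\text{and}\qquad\|s\|_2\lesssim\sqrt{\gamma\Gamma\log d}=o(1).
$$

*Regularity.* The records $\pm v_i$ add $O(\gamma\|V\|_{\rm op}^2/m)=O(\Gamma\pi)$ to $P_nxx^T$, so $P_nxx^T\preceq I$. While $|\tau|\le1$ and $\max_j|\phi_j|\le1$, the updates of $\tau$ and of each $\phi_j$ have the form (5) with $g(1)\gtrsim1$. The perturbations are $O(\Gamma W/m)$ and $O(\gamma+\Gamma\pi)$, respectively. The path therefore stays in $\mathcal B$. Strong convexity on $\mathcal B$ and $\|\nabla L(0)\|_2\lesssim\gamma$ also give $\|\theta(P_n)\|_2\lesssim\gamma$.

*The coefficient.* Let $A_0=\sum_i\tanh(s_i/2)$ and $A_1=\sum_i\tanh(v_i^T\theta(P_n)/2)$. We have $\bar h'(\tau+\phi)+\bar h'(\tau-\phi)=\tau(1+O(\tau^2+\phi^2))$. Stationarity in $\tau$ thus gives
$$
\widehat\tau=-\frac{\gamma W}{2m}\big(1+O(\gamma^2)\big)A_1 .\tag{8}
$$
The gradient of $L/a$ at $\theta^0$ is $\frac\gamma mV^T\tanh(s/2)$. Strong convexity and the decomposition of $V$ yield
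$$
\|\theta(P_n)-\theta^0\|_2\lesssim\frac\gamma{\sqrt m}\big(\sqrt\pi\,|A_0|+\|s\|_2\big).\tag{9}
$$
Consequently,
$$
|A_1-A_0|\le\sqrt\ell\,\|V\|_{\rm op}\|\theta(P_n)-\theta^0\|_2\lesssim\Gamma\pi|A_0|+o(S).
$$
Expanding the hyperbolic tangent gives
$$
A_0=Y+\tfrac14\mathbf 1^TE\vartheta^0+O(\Gamma\gamma^2\log^{3/2}d).
$$
The middle term has $L^2$ norm $O(\gamma\sqrt\ell)=o(1)$, and the last term is $o(1)$. Together with (8), this proves the $L^2$ estimate.

*Sensitivity.* By (9) and $|A_0|\lesssim\Gamma\sqrt{\log d}$, we have $\max_j|\widehat\phi_j|\lesssim\gamma S\sqrt{\log d}$. At $\theta(P_n)$, the $\vartheta\vartheta$ block of $\nabla^2L_0$ is therefore $I+R$, where
$$
\|R\|_{\rm op}\lesssim\gamma+\widehat\tau^2+\max_j\widehat\phi_j^2\lesssim1/S.
$$
Its $\vartheta\tau$ block is a vector $r$ with $\|r\|_2\lesssim|\widehat\tau|\lesssim\Gamma W/m$.

Regularity gives $b_1\lesssim1$. Solving the last $m$ equations of $Hb=e_1$ for $b_{-1}$ gives
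$$
\|b_{-1}\|_2\lesssim\|r\|_2+\frac\gamma m\|V\|_{\rm op}\sqrt\ell\,W\lesssim\frac{SW}{\sqrt m}.
$$
The vector $g$ with entries $g_i=\bar h''(v_i^T\theta(P_n))\,v_i^Tb$ then satisfies $\|g\|_2\lesssim\sqrt\ell\,W(1+\Gamma\pi)\lesssim\sqrt\ell\,W$. The same $m$ equations can be written as
$$
b_{-1}=-\frac\gamma{2m}(\mathbf 1^Tg)\,\alpha-\frac\gamma{2m}E^Tg-Rb_{-1}-b_1r .
$$
For the first term use $\|\alpha\|_q\lesssim(\pi m)^{1/q}$ and $Wm^{1/q}\le2m$. For the others use $\|\cdot\|_q\le(2\sqrt m/W)\|\cdot\|_2$. This gives
$$
\|b_{-1}\|_q\lesssim\Gamma\pi^{1/q}+\gamma\sqrt\ell+S\|R\|_{\rm op}+\frac\Gamma{\sqrt m}\lesssim1 .
$$
Thus $\Delta=2W\|b\|_q/n\lesssim W/n$. ∎

**Conclusion.** Suppose a protocol $M$ has root mean squared error at most $\mathfrak r\,\Delta/\mu$ on all regular samples. Truncate $M$ to $[-1,1]$, which does not increase its error on $\mathcal E$, and set $M'=-2mM/(\gamma W)$.

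Lemmas 3 and 4 and statement (4) give $\|M'-Y\|_{L^2}\gtrsim S$. Both $M'$ and $Y$ are always $O(d^{3/2})$, so $\mathcal E^c$ contributes $o(1)$ to this norm. Lemma 5 and $m/(\gamma n\mu)\asymp1$ now give
$$
S\lesssim\mathfrak r+\big(\Gamma\pi+o(1)\big)S .
$$
Since $\Gamma\pi$ is small, $\mathfrak r\gtrsim S$. ∎

## 6 Discussion

A well-conditioned model can be fit consistently from noisy averages at $n\mu\approx d$, up to logarithms. Outside the Euclidean case, estimating one coefficient as accurately as a curator can takes $n\mu\approx d^{3/2}$. Between these sample sizes, pooling the records has a polynomial benefit that further interaction cannot replace. These bounds concern information-theoretic privacy. Parties willing to rely on general secure computation can emulate the curator.

Our results leave some gaps. For $2<p<9$, we have not determined the noisy-average rate when $d^{\sigma_p}<D<d^{2(p-1)/p^2}$. For two curators and $2<p<\infty$, we locate the threshold, but the exponent just past it is only known to lie between $\frac{p-2}{3p-2}$ and $\frac{p-2}{2p-2}$. We have not extended Theorem 2(ii) to approximate differential privacy.

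The upper bound also assumes more than [2] does: it needs an analytic loss, a bound on $P_nxx^T$, and curvature along the descent path. We have not optimized its dependence on $K$. Finally, our target is the empirical minimizer on an arbitrary regular sample, as in [2]. Population parameters at sites that sample from the same distribution may be easier.

## Appendix A: Proof of Observation 1

By (1), $\nabla^2L\succeq I/(2K)$ within distance $r_0=1/(2K^2\sqrt d)$ of $\theta(P_n)$. Let $P_n'$ differ from $P_n$ in $j\le c_Kn/d$ records, and let $L'$ be its loss. Then $\|\nabla L'-\nabla L\|_2\le2j\sqrt d/n$ everywhere. Hence $L'$ has a minimizer, and every minimizer $\theta'$ satisfies
$$
\|\theta'-\theta(P_n)\|_2\le\frac{4Kj\sqrt d}n<r_0.
$$
Write $v=\theta'-\theta(P_n)$. A Taylor expansion gives
$$
|u^Tv|=|b^THv|\le\big|b^T(\nabla L-\nabla L')(\theta')\big|+\|b\|_*\,P_n(x^Tv)^2\le C_K\,j\,\Delta(P_n,u).
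$$

Truncate the statistic to $[-K^{3/2},K^{3/2}]$, and define it to be zero when no minimizer exists. Apply the inverse sensitivity mechanism of [1] with smoothing radius $n^{-2}$ and pure privacy level $\mu/2$, which implies $\mu$-GDP. With probability $1-n^{-10}$, its output is within $n^{-2}$ of the statistic's value at a sample differing in $O_K(\mu^{-1}\log n)$ records. The last display then bounds its error by $C_K\,\Delta(P_n,u)\,\mu^{-1}\log n$. ∎
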